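# The Label Complexity of Learning from a Reference Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

The reference distance estimator (RDE) relies on a Boolean reference feature that predicts the class better than chance and is conditionally independent of each other feature, taken one at a time. We determine, up to constant factors, how many labels are needed to learn a linear classifier to error $\epsilon$ under this pairwise assumption, with the feature distribution otherwise arbitrary. With margin $\gamma$, unlabeled data reduces the number of labels from $\Theta(1/(\gamma^2\epsilon))$ to $\Theta(\log\log(1/\gamma)/\epsilon)$. The whole reduction occurs within a constant-factor window around $1/(\gamma\epsilon)^2$ unlabeled examples, and a polynomial-time algorithm attains it. With $n$ Boolean features and no margin assumption, the reduction is from $\Theta(n/\epsilon)$ to $\Theta((\log n)/\epsilon)$, and it takes $n^{\Theta(n)}/\epsilon^2$ unlabeled examples. The main step shows that only $O(\log(1/\gamma))$ halfspaces can be compatible with the unlabeled distribution, in any dimension. The algorithm also tolerates small violations of the assumption and can select the reference feature from a pool.

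## 1 Introduction

Semi-supervised learning aims to reach with few labels the accuracy that a fully labeled sample would give. Its best-known guarantees use independence between views. If a weak predictor is independent of the whole feature vector given the class, it acts as a randomly corrupted label [2]. With two independent, linearly separable views, one labeled example is enough [3]. Blum and Mansour [4] extended this to weakly dependent views, for homogeneous separators with a margin and with the center of mass at the origin. These conditions all constrain the joint distribution of the features.

Is one condition per feature enough? Li [1] assumed only that a reference feature $r$ is conditionally independent of each single feature $j$, and showed that the RDE weights $P(r|j)-P(r)$ are then proportional to those computed from the true labels. That fully labeled RDE is called semi-perfect. However, it need not separate the classes even when they are linearly separable. Also, $r$ may depend strongly on the features jointly, so it cannot be treated as a randomly corrupted label. This leaves open whether the assumption leads to an accurate classifier, and at what cost in labels.

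Consider a learner with $u$ unlabeled examples whose target is a halfspace. Table 1 gives the number of labels it needs. With few unlabeled examples the answer is the supervised one. With many, it is doubly exponentially smaller in the margin and exponentially smaller in the number of Boolean features. Even complete knowledge of the unlabeled distribution gives no further improvement.

Table 1: Labels necessary and sufficient for error $\epsilon$.

| Target | Unlabeled examples | Labels |
|---|---|---|
| Margin $\gamma$, any dimension | $u\le c/(\gamma\epsilon)^2$ | $\Theta(1/(\gamma^2\epsilon))$ |
| Margin $\gamma$, any dimension | $C/(\gamma\epsilon)^2\le u\le\infty$ | $\Theta(\log\log(1/\gamma)/\epsilon)$ |
| Any halfspace on $\{0,1\}^n$ | $u\le n^{n/40}/\epsilon^2$ | $\Theta(n/\epsilon)$ |
| Any halfspace on $\{0,1\}^n$ | $Cn^{n+3}/\epsilon^2\le u\le\infty$ | $\Theta((\log n)/\epsilon)$ |

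The closest techniques start from the vector $E[y\mathbf x]$. Together with the distribution of $\mathbf x$, it determines a halfspace [5] and the value of many losses [6], and it suffices for efficient learning with a margin [7][8]. In our setting this vector is known up to two parameters. Combining these methods with a grid search over the parameters would use $O(\log(1/(\gamma\epsilon))/\epsilon)$ labels. For general Boolean halfspaces this bound is worse than the supervised one. The new step here is to show that unlabeled data rules out all but a few candidates. Section 2 proves this and derives the algorithm, and Section 3 proves the matching lower bounds.

## 2 Learning from a Reference Feature

An example is a triple $(\mathbf x,r,y)$ with $r,y\in\{0,1\}$, and an unlabeled example omits $y$. The vector $\mathbf x=(x_0,\dots,x_n)$ has Euclidean norm at most 1 and a constant coordinate $x_0=1/2$. Boolean features are put in this form by dividing them by $2\sqrt n$. A *score* is a function $f=\mathbf w\cdot\mathbf x$ with $\|\mathbf w\|\le1$. A labeling $g\in\{0,1\}$ is a *halfspace with margin $\gamma$* if $(2g-1)f\ge\gamma$ almost surely for some score $f$. Labelings that agree almost surely are identified.

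Fix $\beta\in(0,1)$. A labeling $g$ is *compatible* if there are $a,b\in[0,1]$ with $b-a\ge\beta$ and

$$E[(r-b)\,g\,\mathbf x]=0,\qquad E[(r-a)(1-g)\,\mathbf x]=0.\tag{1}$$

Our assumption is that $y$ is compatible. The constant coordinate of Formula (1) then gives $b=P(r=1|y=1)$ and $a=P(r=1|y=0)$. The other coordinates say that $r$ is uncorrelated with each feature within each class. For Boolean features this is exactly the conditional independence assumed in [1], and $b-a\ge\beta$ quantifies "better than chance". The learner does not know $a$ or $b$.

A learner *succeeds* if, with probability at least $2/3$, it outputs a classifier with error at most $\epsilon$. The classifier may be any function of $(\mathbf x,r)$. The *label complexity* is the least $\ell$ such that some learner, given $u$ unlabeled and $\ell$ labeled independent examples, succeeds on every distribution where $y$ is a compatible halfspace of the stated type. The value $u=\infty$ means that the distribution of $(\mathbf x,r)$ is given.

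**Theorem 1.** *For every $\beta\in(0,1)$ there are $c,C>0$ such that, for $\epsilon,\gamma\le c$ and $n\ge C$, the label complexity is as given in Table 1. The upper bounds in the second and fourth rows are attained in time polynomial in the dimension and the sample size.*

The proof is completed at the end of Section 3. Implicit constants depend only on $\beta$ in Theorem 1 and Section 3. In the rest of this section they are absolute.

### 2.1 Theoretical Analysis

#### 2.1.1 The case of exact independence

**Theorem 2.** *For any distribution of $(\mathbf x,r)$, the number of nonconstant compatible halfspaces with margin $\gamma$ is at most*

$$2+\frac{2\log\big(4/(\beta\gamma^3)\big)}{\log(1+\beta)}.$$

**Proof:** Let $g\ne g'$ be two such halfspaces, with scores $f,f'$ and parameters $(a,b),(a',b')$. Put $e=g-g'$, $\Delta a=a'-a$, $\Delta b=b'-b$, and

$$P=E[gf],\qquad N=E[(1-g)f],\qquad D=E|ef|.\tag{2}$$

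Define $P',N'$ from $(g',f')$ in the same way. We first show that the ratios $\rho=|N|/P$ and $\rho'=|N'|/P'$ are far apart. Pointwise,

$$\begin{aligned}(r-b)g-(r-b')g'&=\Delta b\,g-(b'-r)e,\\ (r-a)(1-g)-(r-a')(1-g')&=\Delta a\,(1-g)-(r-a')e.\end{aligned}\tag{3}$$

Multiply by $f$ and take expectations. The left sides vanish by Formula (1), so

$$\Delta b\,P=E[(b'-r)ef],\qquad \Delta a\,N=E[(r-a')ef].\tag{4}$$

These identities are homogeneous in $f$, so we may rescale $f$ and $f'$ to have $P=P'=1$. Since $g$ and $g'$ are given by the signs of $f$ and $f'$, we have $ef\ge0\ge ef'$ and $D>0$. Adding the identities in Formula (4), and then exchanging the two halfspaces, gives

$$\Delta b-\Delta a\,\rho=(b'-a')D\ge\beta D,\qquad -\Delta b+\Delta a\,\rho'\ge0.$$

The second identity in Formula (4) also gives $|\Delta a|\rho\le D$. Therefore

$$\beta D\le\Delta a\,(\rho'-\rho)\le D\,|\rho'-\rho|/\rho.$$

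Naming the halfspaces so that $\rho\le\rho'$, we obtain $\rho'\ge(1+\beta)\rho$.

It remains to bound the range of $\rho$. Let $p=Eg$ and $V=\|\mathrm{Cov}(r,\mathbf x)\|$. The original score has $\gamma\le|f|\le1$, so $\rho$ is within a factor $1/\gamma$ of $(1-p)/p$. Formula (1) gives $\mathrm{Cov}(r,\mathbf x)=(b-a)\mathrm{Cov}(g,\mathbf x)$. The vector $\mathrm{Cov}(g,\mathbf x)$ is $p(1-p)$ times the difference of the class means, and this difference has norm in $[2\gamma,2]$. Hence $V/2\le p(1-p)\le V/(2\beta\gamma)$.

It follows that $(1-p)/p$ or its reciprocal lies in $[V/2,\,2V/(\beta\gamma)]$. So $\rho$ lies in one of two fixed intervals, each with endpoint ratio $4/(\beta\gamma^3)$, and the count follows. ∎

For Boolean features, coordinate $j$ of $\mathrm{Cov}(r,\mathbf x)$ is $P(j)$ times the RDE weight, up to the common scaling. Thus the RDE uses the sum of the two equations in Formula (1). Theorem 2 comes from using them separately.

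**Corollary 1.** *Every halfspace on $\{0,1\}^n$ has margin at least $\gamma_n=\frac12(n+1)^{-(n+3)/2}$. Hence, for $n\ge2$, any distribution has $O(\beta^{-1}(n\log n+\log(1/\beta)))$ compatible Boolean halfspaces.*

**Proof:** The margin bound is classical. For a halfspace $h$, the polyhedron of all $\mathbf w$ with $(2h(z)-1)\,\mathbf w\cdot(1,z)\ge1$ for every $z\in\{0,1\}^n$ is nonempty and contains no line, so it has a vertex. By Cramer's rule and Hadamard's inequality, the coordinates of a vertex have absolute value at most $(n+1)^{(n+1)/2}$. After the features are scaled, the weight vector has norm at most $1/\gamma_n$. Now apply Theorem 2. ∎

#### 2.1.2 The case of approximate independence

On a finite sample Formula (1) holds only approximately, and real classes may not be perfectly separable. To cover both, we allow *soft labelings*, which are random variables $g\in[0,1]$, and use the hinge loss

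$$L(g,f)=E\big[g(\gamma-f)_++(1-g)(\gamma+f)_+\big].$$

We call $(g,f)$ a *$\delta$-pair* if $L(g,f)\le\delta$ and both vectors in Formula (1) have norm at most $\delta$, for some $a,b\in[0,1]$ with $b-a\ge\beta$. The following lemma is a quantitative form of Chow's argument [5].

**Lemma 1.** *For soft labelings $g,g'$ and a score $f$, let $e=g-g'$ and $D=E|ef|$. Then*

$$D\le E[ef]+2L(g,f),\qquad \gamma E|e|\le D+L(g,f),\qquad L(g',f)\le L(g,f)+2D.$$

**Proof:** The negative part of $ef$ is at most $(1-g)f$ when $f>0$, and at most $g|f|$ when $f<0$. Its mean is therefore at most $L(g,f)$, which gives the first inequality. The second follows from $\gamma|e|\le|ef|+(\gamma-|f|)_+$. The third follows from $|(\gamma+f)_+-(\gamma-f)_+|\le2|f|$. ∎

The *cell* of a pair is $(\kappa(P),\kappa(N))$, where $P,N$ are as in Formula (2) and

$$\kappa(t)=\big\lfloor\mathrm{sign}(t)\log_{1+\beta/4}(1+|t|/\delta)\big\rfloor.$$

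If $\kappa(t)=\kappa(t')$, then $|t-t'|\le\frac\beta4(|t|+\delta)$.

**Theorem 3.** *Let $0<\delta,\gamma\le1$. Under any distribution,*

1) *two $\delta$-pairs $(g,f)$ and $(g',f')$ in the same cell satisfy $E|g-g'|\le28\delta/(\beta\gamma)$;*

2) *the $\delta$-pairs occupy $O(\beta^{-2}\log^2(2/(\beta\gamma)))$ cells.*

**Proof:** We use the notation of Theorem 2, without rescaling. By Formula (3), each identity in Formula (4) now holds up to an error of $2\delta$. In particular, $|\Delta b\,P|$ and $|\Delta a\,N|$ are at most $D+2\delta$. Adding the identities and using Lemma 1, and then exchanging the pairs, gives

$$\begin{aligned}\Delta b\,P+\Delta a\,N&\ge(b'-a')E[ef]-4\delta\ge\beta D-6\delta,\\ -\Delta b\,P'-\Delta a\,N'&\ge(b-a)E[-ef']-4\delta\ge-6\delta.\end{aligned}$$

The pairs share a cell, so

$$\beta D-12\delta\le|\Delta b||P-P'|+|\Delta a||N-N'|\le\frac\beta2(D+3\delta).$$

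Thus $D\le27\delta/\beta$, and Lemma 1 gives the first part.

For the second part, let $p=Eg$. The loss bound gives $P\ge\gamma p-\delta$ and $N\le-\gamma(1-p)+\delta$. Since $|P|\le p$,

$$\tfrac\gamma2(p+\delta)\le|P|+\delta\le p+\delta,\tag{5}$$

and the same holds with $N$ and $1-p$ in place of $P$ and $p$.

The variable $Z=r-a-(b-a)g$ equals $(r-b)g+(r-a)(1-g)$. Hence $\|E[Z\mathbf x]\|\le2\delta$, $|EZ|\le4\delta$ and $\|\mathrm{Cov}(Z,\mathbf x)\|\le6\delta$. The vector $\mathrm{Cov}(g,\mathbf x)=(1-p)E[g\mathbf x]-pE[(1-g)\mathbf x]$ has norm at most $2p(1-p)$, and at least $(1-p)P-pN\ge2\gamma p(1-p)-\delta$. With $q=\min(p,1-p)$, it follows that $\beta\gamma q-7\delta\le V\le2q+6\delta$. Therefore

$$(V+\delta)/7\le q+\delta\le8(V+\delta)/(\beta\gamma),\qquad 1/2\le1-q+\delta\le2.$$

By Formula (5), both $|P|+\delta$ and $|N|+\delta$ lie in a union of two fixed intervals, each with endpoint ratio $O(1/(\beta\gamma^2))$. So each coordinate of the cell takes $O(\beta^{-1}\log(2/(\beta\gamma)))$ values. ∎

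The number of cells does not depend on $\delta$, while their diameter tends to zero with $\delta$. More unlabeled data therefore makes the candidates more accurate without making them more numerous.

### 2.2 Algorithm Design

Theorem 3 suggests keeping one classifier per cell. The algorithm below receives a pool of $K$ candidate reference features. Each may come with its own subset of the original features, and the pool may include complements $1-r$. Set $\delta=\beta\gamma\epsilon/240$ and $\tau=\beta\delta/40$. In Steps 1 to 3, expectations are averages over the unlabeled sample.

1) For each candidate $r$, and all multiples $a,b\in[0,1]$ of $1/\lceil1/\tau\rceil$ with $b-a\ge\beta$, minimize the larger of the two norms in Formula (1) over $g\in[0,1]^u$, to additive accuracy $\tau$. Keep $g$ if the value is at most $4\tau$.

2) For each retained $g$, minimize $L(g,f)$ over scores $f$, to additive accuracy $\tau$. Keep $(g,f)$ if $L(g,f)\le\delta$.

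3) For each candidate $r$, keep one pair from each occupied cell.

4) Among the resulting classifiers $\mathbf 1[f>0]$, return one with the fewest mistakes on the labeled sample.

Steps 1 and 2 minimize Lipschitz convex functions over a cube and a ball, so the running time is polynomial in $n,K,u,\ell$ and $1/\tau$.

**Theorem 4.** *Suppose that $(y,f^*)$ is a $\tau$-pair for some candidate reference feature and some score $f^*$. There is an absolute constant $C$ such that the algorithm has error at most $\epsilon$ with probability at least $1-\zeta$ whenever*

$$u\ge\frac{C\log(2/\zeta)}{\beta^4\gamma^2\epsilon^2},\qquad \ell\ge\frac C\epsilon\Big(\log\log\frac4\gamma+\log\frac{2K}{\beta\zeta}\Big).$$

**Proof:** Fix this candidate, and attach to the unlabeled examples their hidden labels. We use two standard bounds, each holding with probability $1-\zeta/10$. First, an average of $u$ independent vectors of bounded norm is within $O(\sqrt{\log(2/\zeta)/u})$ of its mean. Second, simultaneously for all scores $f$, the error of $\mathbf 1[f>0]$ exceeds the sample average of the ramp loss $\min\{1,(1-(2y-1)f/\gamma)_+\}$ by at most $O(1/(\gamma\sqrt u)+\sqrt{\log(2/\zeta)/u})$ [9].

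From now on, expectations are sample averages. By the first bound, $(y,f^*)$ is a $2\tau$-pair on the sample. Rounding its $a$ down and its $b$ up to the grid leaves both norms at most $3\tau$. So Step 1 retains some $g$ at this grid point. Subtracting the constraints for $g$ from those for $y$ gives

$$\|E[(r-b)(y-g)\mathbf x]\|\le7\tau,\qquad\|E[(r-a)(y-g)\mathbf x]\|\le7\tau,$$

and hence $\|E[(y-g)\mathbf x]\|\le14\tau/\beta$. Lemma 1 now gives

$$E|(y-g)f^*|\le18\tau/\beta,\qquad\gamma E|y-g|\le20\tau/\beta\le\delta,\qquad L(g,f^*)\le38\tau/\beta\le\delta-\tau.$$

So Step 2 retains a pair $(g,f)$. Let $(g',f')$ be the representative of its cell. All retained pairs are $\delta$-pairs, so Theorem 3 gives $E|g'-y|\le29\delta/(\beta\gamma)$. The average ramp loss of $f'$ is then at most

$$L(g',f')/\gamma+E|g'-y|\le30\delta/(\beta\gamma)=\epsilon/8.$$

By the second bound, its true error is at most $\epsilon/4$.

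By Theorem 3, Step 4 compares $O(K\beta^{-2}\log^2(2/(\beta\gamma)))$ classifiers, chosen independently of the labeled sample. By the multiplicative Chernoff bound and a union bound, with probability $1-\zeta/2$ the classifier from $f'$ has sample error below $\epsilon/2$, while all those with true error above $\epsilon$ have sample error above $\epsilon/2$. ∎

In particular, the reference feature need not be known in advance. Finding it among $K$ candidates costs $O((\log K)/\epsilon)$ extra labels.

## 3 Lower Bounds

Throughout this section, $\epsilon$ and $\gamma$ are sufficiently small and $n$ is sufficiently large in terms of $\beta$. Formula (1) is unaffected by scaling features or adding constant ones. As in [10], the uncertain labels are placed on a set of probability $O(\epsilon)$.

### 3.1 Two Lemmas

The first lemma is a form of Fano's inequality.

**Lemma 2.** *Consider distributions indexed by $\sigma\in\{\pm1\}^d$, where $d\ge17$. Suppose there are disjoint events $E_1,\dots,E_d$, each of probability at least $8\epsilon/d$, such that on $E_k$ the label is $\mathbf 1[\sigma_k=1]$ and the law of $(\mathbf x,r)$ does not depend on $\sigma$. If a learner succeeds for all $\sigma$, then its data has mutual information at least $d/24$ with a uniform $\sigma$.*

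**Proof:** Estimate $\sigma_k$ by the majority prediction of the output classifier on $E_k$. Each wrong estimate contributes error at least $4\epsilon/d$. So with probability at least $2/3$, at most $d/4$ estimates are wrong. If the data were independent of $\sigma$, this would have probability at most $e^{-d/8}$, by Hoeffding's inequality. By data processing, the mutual information is at least $\frac23\cdot\frac d8-\ln2\ge d/24$. ∎

The second lemma converts real features to Boolean ones while keeping their means linear. The use of Hadamard matrices to obtain very large weights goes back to Håstad [11] and Alon and Vu [12].

The *unary code* of an integer $t\in[-k,k]$ is a uniformly random string of $2k$ bits containing $t+k$ ones. The integer is an affine function of its code, and each bit has mean $1/2+t/(2k)$.

**Lemma 3.** *Let $m\ge4$ be a power of two. There are a random map $\Phi:[-2^m,2^m]\to\{0,1\}^{18m}$ and an affine function $\Lambda$ such that always $\Lambda(\Phi(z))\in\{\lfloor z\rfloor,\lceil z\rceil\}$. Six fixed bits of $\Phi(z)$ have mean $\frac12+\frac16z2^{-m}m^{1-m}$, and all others have mean $\frac12$.*

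**Proof:** Let $H$ be the Sylvester matrix of order $m$, with entries $\pm1$ and $H^2=mI$. On $\mathbb R^{2m}$, with basis $e_1,\dots,e_m,e_1',\dots,e_m'$, define a linear form by $\psi(e_i)=m^{i-1}$ and $\psi(e_j')=\sum_kH_{jk}m^{k-1}$. It vanishes on the vectors

$$p_j=e_j'-\sum_kH_{jk}e_k\quad(j\le m),\qquad q_i=e_{i+1}-\sum_jH_{ij}e_j'\quad(i<m).$$

These vectors satisfy $q_i+\sum_jH_{ij}p_j=e_{i+1}-me_i$.

Define a random vector $\xi$ as follows. For each $1\le i<m$, give probability $m^{-i}/2$ to $q_i$ and to each $H_{ij}p_j$. These probabilities sum to at most $(m+1)/(2m-2)<1$, and the remainder goes to $0$. Put $S=e_1+2\xi$. Then $S$ has integer entries in $[-3,3]$ and $\psi(S)=1$, and the sum for $ES$ telescopes to $m^{1-m}e_m$.

For $0\le k\le m$, round $z/2^k$ randomly to an adjacent integer $z_k$ with mean $z/2^k$, independently of $S$. For $k<m$, the integer $t_k=z_k-2z_{k+1}$ has mean zero and lies in $[-2,2]$. Also $|z_m|\le1$, and

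$$z_0=\sum_{k<m}2^kt_k+2^m\psi(z_mS).$$

Let $\Phi(z)$ consist of the six-bit unary codes of the $3m$ entries of $(t_0,\dots,t_{m-1},z_mS)$, and let $\Lambda$ compute $z_0$. ∎

### 3.2 Labels Needed with Unlimited Unlabeled Data

**Theorem 5.** *For $u=\infty$, the label complexity is $\Omega(\log\log(1/\gamma)/\epsilon)$ with margin $\gamma$, and $\Omega((\log n)/\epsilon)$ on $\{0,1\}^n$.*

**Proof:** We build one unlabeled distribution with $M=2^d$ compatible halfspaces. The labelings are chosen first and the features last. List $\{\pm1\}^d$ as $\sigma^1,\dots,\sigma^M$. The sample space has two kinds of atoms:

- *Ladder atoms* $(k,r)$, with $0\le k\le M$ and reference value $r\in\{0,1\}$. On them, $h_j=\mathbf 1[k\ge j]$.
- *Test atoms*, indexed by $l\in\{1,\dots,d\}$ and $s=\pm1$, with reference value 0. On them, $h_j=\mathbf 1[s=\sigma^j_l]$.

Put $B=4/(1-\beta)$, $W=4B^2$, $\alpha=\epsilon/(BM)$ and $\theta_k=W^{2(k-M)}$. For $1\le j\le M$, let

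$$A_j=1/B+j\alpha,\qquad B_j=B+\alpha\sum_{k=1}^{j-1}\theta_k.$$

Thus $1/B\le A_j\le2/B\le1/2$ and $B\le B_j\le B+1/4$. Call a signed measure $F$ on the atoms *admissible* if, for every $j$,

$$F(h_j=1,r=1)=B_jF(h_j=1,r=0),\qquad F(h_j=0,r=1)=A_jF(h_j=0,r=0).$$

Admissible measures form a linear space. Suppose a probability measure $\mu$ is admissible, and so is $z\mu$ for every feature $z$. Then each $h_j$ satisfies Formula (1) with $b=B_j/(1+B_j)$ and $a=A_j/(1+A_j)$, and $b-a\ge1-3/B\ge\beta$.

*Measures on the ladder.* For $1\le i\le M$ and $|\rho|\le1$, define

$$s_j=\frac{\rho(A_j-A_i)-(B_j-B_i)}{B_j-A_j},\qquad\lambda_j=1+s_j,\qquad\nu_j=\rho+s_j.$$

We have $|s_j|\le1/6$, and the vector $\lambda_j(1,B_j)-\nu_j(1,A_j)$ equals $(1,B_i)-\rho(1,A_i)$ for every $j$. Write $F(k)$ for the pair of masses at $(k,0)$ and $(k,1)$. Set

$$F(0)=-\nu_1(1,A_1),\qquad F(M)=\lambda_M(1,B_M),$$

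and $F(k)=\lambda_k(1,B_k)-\lambda_{k+1}(1,B_{k+1})$ for $0<k<M$. The sums over $k\ge j$ and over $k<j$ are $\lambda_j(1,B_j)$ and $-\nu_j(1,A_j)$, so $F$ is admissible. Comparing the constant vector at $j=k$ and $j=k+1$ gives, for $0<k<M$,

$$F(k)=\frac{\alpha}{B_{k+1}-A_{k+1}}\big(\theta_k\lambda_k-\nu_k,\ \ A_{k+1}\theta_k\lambda_k-B_{k+1}\nu_k\big).\tag{6}$$

*The distribution.* Take $i=1$ and $\rho=-1$. Then $\lambda_j\ge5/6$ and $\nu_j\le-5/6$, so all ladder masses are positive. They are $\Theta(1)$ for $k\in\{0,M\}$ and $\Theta(\alpha)$ otherwise. Normalize this measure. Then remove mass $8\epsilon$ from each of $(0,0)$ and $(M,0)$, and give mass $8\epsilon/d$ to each test atom. Every $h_j$ is positive on exactly half of the test atoms, so the resulting probability measure $\mu$ is admissible.

*The features.* For each $i$, let $F_i$ be the ladder measure with $\rho=\theta_i/W$. Then $\theta_k\le\rho/W$ for $k<i$, and $\theta_k\ge W\rho$ for $k\ge i$. Hence $s_j\le0$ for all $j$, and $s_j\ge-\rho/12$ for $j\le i$. There are three cases:

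- For $0<k<i$, we have $\nu_k\ge\rho/2$ and $\lambda_k\le1$. Both entries in parentheses in Formula (6) are at most $-\rho/4$.
- For $i\le k<M$, we have $\nu_k\le\rho$ and $\lambda_k\ge1/2$. Both entries are at least $W\rho/(2B)-(B+1)\rho\ge\rho$.
- At the ends, $F_i(0)$ is negative because $\nu_1\ge\rho/2$, and $F_i(M)$ is positive.

So on the ladder, $(2h_i-1)F_i/\mu$ lies between $2^{-O(M)}$ and $O(1)$.

Next let $G_i=(2h_i-1)\mu$ on the test atoms, where its total mass is zero. Let $t_j$ be its mass on the test atoms with $h_j=1$, and put $t_0=t_{M+1}=0$. Extend it to the ladder by $G_i(k)=(t_{k+1}-t_k,\,0)$. Every mass in the definition of admissibility is then zero, so $G_i$ is admissible. Also $|t_j|\le8\epsilon$, so $|G_i|/\mu=O(M)$.

For a suitable $\Gamma=2^{O(M)}$, the feature $z_i=(\Gamma F_i+G_i)/\mu$ therefore satisfies, on every atom,

$$1\le(2h_i-1)z_i\le2^{O(M)},$$

and $z_i\mu$ is admissible. With the features $z_1,\dots,z_M$, suitably scaled, every $h_i$ is a compatible halfspace with margin $2^{-O(M)}$.

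For the Boolean case, replace each $z_i$ by $\Phi(z_i)$ from Lemma 3, with $m=O(M)$. Given the atom, the mean of each bit is affine in $z_i$, so Formula (1) is preserved. Moreover $h_i=\mathbf 1[\Lambda(\Phi(z_i))>0]$ is a halfspace on these $O(M^2)$ bits.

*Counting labels.* The law of $(\mathbf x,r)$ does not depend on the target. The targets agree on the atoms with $k\in\{0,M\}$, and the other atoms have total probability $O(\epsilon)$. So $\ell$ labels carry information $O(\epsilon\ell)$, even if their atoms are revealed. Lemma 2, applied to the test atoms with $s=1$, gives $\ell=\Omega((\log M)/\epsilon)$. Finally take $M=\Theta(\log(1/\gamma))$ or $M=\Theta(\sqrt n)$. ∎

The construction also shows that the count in Theorem 2 has the right order for fixed $\beta$.

### 3.3 Unlabeled Data Needed to Save Labels

We next show that a hard supervised problem can be completed to one that satisfies the assumption. The completion reveals little if the class means depend only slightly on the target. Put $\eta=128\epsilon$ and $\pi=\eta/(1-\beta)\le1/4$.

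**Lemma 4.** *Let $\mathbf z$ be a finitely supported random vector, and let $h_\sigma(\mathbf z)$, for $\sigma\in\{\pm1\}^d$ and $d\ge17$, be labelings with $P(h_\sigma=1)=1/2$. Suppose that*

1) *there are disjoint events $E_1,\dots,E_d$, each of probability at least $1/(16d)$, with $h_\sigma=\mathbf 1[\sigma_k=1]$ on $E_k$;*

2) *there are finitely supported laws $Q,Q_y,Q_{\sigma,y}$ with $\mathrm{KL}(Q_{\sigma,y}\|Q_y)\le\chi$ and*

$$\pi E[\mathbf z|h_\sigma=y]+(1-\pi)\,\mathrm{mean}(Q_{\sigma,y})=\mathrm{mean}(Q).\tag{7}$$

*Then there are distributions on features $(\mathbf z,t)$, with integer $t\in[-2,2]$, in which $y$ is compatible, equals $h_\sigma(\mathbf z)$ when $t=0$, and equals $\mathbf 1[t>0]$ otherwise. Any learner that succeeds on all of them has*

$$\eta\ell+(u+\ell)\chi\ge d/24.\tag{8}$$

**Proof:** Draw each example from one of three sources.

- With probability $\beta$: $y$ is a fair coin, $r=y$, $\mathbf z\sim Q$ and $t=2y-1$.
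- With probability $(1-\beta)\pi=\eta$: $\mathbf z$ has its given law, $y=h_\sigma(\mathbf z)$, $t=0$, and $r$ is an independent fair coin.
- With probability $(1-\beta)(1-\pi)$: $y$ and $r$ are independent fair coins, $\mathbf z\sim Q_{\sigma,y}$, and $t=(2y-1)t'$, where $t'\in\{1,2\}$ is independent with mean $1/(1-\pi)$.

Given $(y,r)$, the last two sources have relative weights $\pi$ and $1-\pi$. By Formula (7), the mean of $(\mathbf z,t)$ given $(y,r)$ is $(\mathrm{mean}(Q),2y-1)$, which does not depend on $r$. So Formula (1) holds with $b=(1+\beta)/2$ and $a=(1-\beta)/2$.

The mutual information is at most the largest divergence of the data from any one fixed law. Take the law that uses a fair label in the second source and $Q_y$ in the third. Even with the source revealed, an unlabeled example contributes at most $\chi$, and a labeled one at most $\chi+\eta\ln2$. Lemma 2 applies because $\eta/(16d)=8\epsilon/d$. ∎

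**Theorem 6.** *There is $c>0$ such that the label complexity with margin $\gamma$ is $\Omega(1/(\gamma^2\epsilon))$ for $u\le c/(\gamma\epsilon)^2$. On $\{0,1\}^n$ it is $\Omega(n/\epsilon)$ for $u\le n^{n/40}/\epsilon^2$.*

**Proof:** *The margin case.* Let $d=\lfloor1/(9\gamma^2)\rfloor-4$. Let $\mathbf z$ have the uniform law $Q=Q_y$ on $\{\pm e_1,\dots,\pm e_d\}$, and let $h_\sigma=\mathbf 1[\sigma\cdot\mathbf z>0]$ and $E_k=\{\mathbf z=e_k\}$. Put

$$Q_{\sigma,y}(\mathbf z)=Q(\mathbf z)\Big(1-\frac\pi{1-\pi}(2y-1)\,\sigma\cdot\mathbf z\Big).$$

Formula (7) holds, and bounding KL by the chi-square divergence gives $\chi=2\pi^2=O(\epsilon^2)$. In the completed problem, $(2y-1)(\sigma\cdot\mathbf z+2t)\ge1$. So $\mathbf x=(1/2,\mathbf z/3,t/3)$ has margin $1/(3\sqrt{d+4})\ge\gamma$, and Formula (8) gives the claim.

*The Boolean case.* We construct $2^d$ halfspaces whose class means agree in all but two coordinates, and then hide those two with Lemma 3. The recursion is in the spirit of the Klee–Minty cube [13].

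Let $m$ be the largest power of two with $38m\le n$. Put $d=\lfloor m/6\rfloor$, $J=4^d$ and $c_k=16^{d-k}J$. Draw $k\in\{1,\dots,d\}$, $i\in\{1,\dots,J\}$ and $s,\omega\in\{\pm1\}$ uniformly and independently. In $\mathbb R^{d+1}$, with basis $e_0,\dots,e_d$ and with $e_{d+1}=0$, set

$$\mathbf v=se_k-4e_{k+1}-(c_k+i)e_0.$$

Given $\sigma$, define $\phi_d=1/2$ and $\phi_k=(2+\sigma_{k+1}\phi_{k+1})/4$ for $k<d$. Then $\phi_k\in[1/4,3/4]$ and $J\phi_k$ is an integer. Define weights by $w_0=1$, $w_{d+1}=0$ and

$$w_k=\sigma_k\big(4w_{k+1}+c_k+J\phi_k+\tfrac12\big).$$

Downward induction gives $4|w_{k+1}|\le c_k$ and $|w_k|\le3c_k$. If $s=\sigma_k$, then $\mathbf w\cdot\mathbf v=J\phi_k+\frac12-i$. If $s=-\sigma_k$, then

$$\mathbf w\cdot\mathbf v=-2(4w_{k+1}+c_k)-J\phi_k-\tfrac12-i<0.$$

So $\mathbf w\cdot\mathbf v$ is never zero, and it is positive exactly when $s=\sigma_k$ and $i\le J\phi_k$. For each coordinate $2\le j\le d$, this gives

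$$E\big[v_j\mathbf 1[\mathbf w\cdot\mathbf v>0]\big]=\frac{\sigma_j\phi_j-4\phi_{j-1}}{2d}=-\frac1d.\tag{9}$$

Label the vector $\omega\mathbf v$ by $h_\sigma=\mathbf 1[\omega\,\mathbf w\cdot\mathbf v>0]$. Both classes have probability $1/2$, and their means are $\pm\big(2E[\mathbf v\mathbf 1[\mathbf w\cdot\mathbf v>0]]-E\mathbf v\big)$. By Formula (9), only coordinates 0 and 1 of these means depend on $\sigma$. The events $E_j=\{k=j,\ s=\omega=1,\ i\le J/4\}$ satisfy the first condition of Lemma 4.

Now encode $\omega\mathbf v$ as a Boolean vector $\mathbf z$. Coordinates 0 and 1 are integers of absolute value at most $2^{6d}\le2^m$, and we encode them by $\Phi$. For the others we use eight-bit unary codes. Each $h_\sigma$ is a halfspace in $\mathbf z$. The class means of $\mathbf z$ depend on $\sigma$ in only twelve bits, and there by at most $m^{1-m}/3$.

Let $Q$ be uniform on the cube. Let $Q_{\sigma,y}$ be the product law whose means are determined by Formula (7), and let $Q_y$ be this law for one fixed $\sigma$. All these means lie in $[1/3,2/3]$, where the divergence between two Bernoulli laws is at most $9/2$ times the squared difference of their means. Hence $\chi=O(\epsilon^2m^{2-2m})$.

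Apply Lemma 4, and encode $t$ in unary with four bits, which preserves Formula (1). The target is a halfspace, since $t$ can be given a large enough weight. The number of bits is at most $36m+8d\le n$. Since $m>n/76$, we have $u\chi=O(n^{n/40}m^{2-2m})=o(1)$. Formula (8) gives $\ell=\Omega(d/\epsilon)=\Omega(n/\epsilon)$. ∎

**Proof of Theorem 1:** Theorems 5 and 6 give all the lower bounds. The upper bounds in the second and fourth rows follow from Theorem 4 with $K=1$, using $\gamma=\gamma_n$ from Corollary 1 in the Boolean case. The other two need no unlabeled data. From $\ell$ labeled examples, the perceptron gives expected error $O(1/(\gamma^2\ell))$ [14], and any class of VC dimension $n+1$ can be learned with expected error $O(n/\ell)$ [15]. Markov's inequality completes the proof. ∎

## 4 Conclusions

One weak reference feature, conditionally uncorrelated with each other feature, leaves only logarithmically many candidate halfspaces. Choosing among them takes $\Theta(\log\log(1/\gamma)/\epsilon)$ labels. The margin controls the cost in unlabeled data: without one, even a sample far larger than the Boolean cube can save no more than a constant factor in the worst case. Three questions remain:

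1) Locating the Boolean transition more precisely. Our bounds place it between $n^{n/40}/\epsilon^2$ and $Cn^{n+3}/\epsilon^2$ unlabeled examples.

2) Finding the optimal dependence on $\beta$. Theorem 4 is explicit in $\beta$, but the lower bounds treat it as fixed.

3) Searching efficiently through exponentially many reference features. The label cost in Theorem 4 is logarithmic in the size of the pool, while the running time is linear in it.
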